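# Test Objectives for Robust Convex Programs without a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Wang showed that a feasible robust convex program has no gap with its optimistic dual for every convex objective exactly when it has none for every affine objective. We determine which of these objectives are needed. For systems with a convex characteristic cone, including all convex–concave systems, we characterize the sufficient families of linear objectives for each feasible set. We then consider constraints that are affine in the uncertain parameters and, in each scenario, separable or weakly analytic. If the uncertainty sets are compact, convex and nice, then $k+1$ linear objectives suffice, where $k$ is the codimension of the feasible set. Niceness cannot be weakened, and the number $k+1$ cannot in general be lowered. If the faces of the uncertainty sets are also nice, as for polytopes, ellipsoids and spectral norm balls, all gaps vanish precisely when an explicit relaxation preserves the dimension of the feasible set.

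**Key words.** Robust convex programming, zero duality gap, optimistic dual, nice cones, facial reduction.

**AMS subject classification.** 90C25, 90C46, 90C17, 52A20

# 1 Introduction

Let $g_i:\mathbb R^n\times\mathbb R^q\to\mathbb R$, $i=1,\dots,m$, be continuous, and let $\mathcal V_i\subseteq\mathbb R^q$ be nonempty sets such that $g_i(\cdot,v)$ is convex for every $v\in\mathcal V_i$. An *objective* is a convex function $f:\mathbb R^n\to\mathbb R$. The uncertain problem of minimizing $f$ subject to $g_i(x,v_i)\le0$ has the robust counterpart

$$(RP)\qquad v(RP):=\inf_{x\in F}f(x),\qquad F:=\{x:g_i(x,v_i)\le0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},$$

and the optimistic dual

$$(OLD)\qquad v(OLD):=\sup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.$$

We always assume $F\ne\emptyset$. Put $\operatorname{gap}(f):=v(RP)-v(OLD)\in[0,+\infty]$, with $\operatorname{gap}(f):=0$ if $v(RP)=-\infty$. The constraint system is *gap-free* if $\operatorname{gap}(f)=0$ for every objective.

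Equality of the two values, with dual attainment, was studied in [1, 6]. The main theorem of Jeyakumar, Li and Wang [7, Theorem 3.2] dispenses with attainment. It says that a system is gap-free if and only if its characteristic cone is closed and convex, and if and only if no affine objective has a gap. Building on [8, 14, 15], they verified this condition for separable and for faithfully convex constraints with polytopes as uncertainty sets, and for quadratic constraints with spectral norm uncertainty in the Hessian.

Polytopes cannot simply be replaced by ellipsoids. The constraint $(v^1-1)x_1+v^2x_2\le0$, with $v$ in the unit disc, has $F=\mathbb R_+\times\{0\}$, and the objective $x_2$ has an infinite gap. So a criterion is needed, and that of [7] involves every linear functional. The same holds for the characterizations of stable robust duality in locally convex spaces in [3]. The duality theory of [16] rests on Slater or boundedness conditions.

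Two other lines of work are close to ours. Ernst and Volle [4] characterized the feasible sets for which an ordinary convex program never has a gap, so that no objective needs testing. Pataki [11] characterized the linear systems over nice cones that have zero gap *and dual attainment* for all objectives. Without attainment, he settled semidefinite systems in two variables [12], and observed that there an objective with a gap is constant on the feasible set.

We sharpen the theorem of [7] in three steps.

1. For every nonempty closed convex set $F$, we characterize the families of linear objectives that can replace "all affine objectives" for systems with feasible set $F$ and convex characteristic cone (Theorem 3.1). We also determine when finitely or countably many suffice.
2. Suppose that the constraints are affine in $v$, the uncertainty sets are nice, and each active scenario is by itself gap-free on $\operatorname{aff}F$. The last condition holds for separable and for weakly analytic constraints. Then $k+1$ linear objectives that are constant on $F$ suffice, where $k=n-\dim F$ (Theorem 4.1). This fails for every set that is not nice, and $k+1$ is optimal for $1\le k<n$.
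3. If, in addition, the constraints are separable or weakly analytic and the faces of the uncertainty sets are nice, the test reduces to comparing two dimensions (Theorem 4.2). This yields gap-free classes beyond those of [7].

The multiplier argument in Section 4 adapts the facial reduction of Borwein and Wolkowicz [2].

Section 2 collects preliminaries. Section 3 treats general systems, and Section 4 treats nice uncertainty sets. A recession lemma is proved in the Appendix.

# 2 Preliminaries on Conjugates and Nice Cones

We follow the terminology of [13]. The support function of a set $X$ is $\sigma_X$, and the dual of a cone $\Lambda$ is $\Lambda^*=\{w:\langle w,z\rangle\ge0\ \forall z\in\Lambda\}$. Let $B:=\operatorname{dom}\sigma_F$ be the barrier cone of $F$. Its closure is the polar of the recession cone $\operatorname{rec}F$ [13, Corollary 14.2.1]. Hence

$$B\setminus\operatorname{ri}B=\bigcup\{B\cap d^\perp:\ d\in\operatorname{rec}F,\ -d\notin\operatorname{rec}F\}.\tag{2.1}$$

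As in [7], define

$$g^\diamond(c):=\inf_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\Big(\sum_{i=1}^m\lambda_ig_i(\cdot,v_i)\Big)^*(c).$$

This function is positively homogeneous, and its conjugate is the indicator function of $F$. So $g^\diamond\ge\sigma_F$, and the *characteristic cone* $\operatorname{epi}g^\diamond$ has closed convex hull $\operatorname{epi}\sigma_F$. The cone is convex for *convex–concave* systems, in which each $\mathcal V_i$ is convex and each $g_i(x,\cdot)$ is concave [7, Proposition 3.1].

For $c\in B$, the gap of the objective $-c^Tx$ is

$$\gamma(c):=g^\diamond(c)-\sigma_F(c).$$

The following lemma isolates the argument behind [7, Theorem 3.2].

**Lemma 2.1.** *Let $X$ be a nonempty closed convex set, and let $f$ be an objective with $\mu=\inf_Xf$ finite. There is $c\in\operatorname{dom}\sigma_X$ such that*

$$f(x)+c^Tx-\sigma_X(c)\ge\mu\qquad\text{for all }x\in\mathbb R^n.$$

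*For this $c$, every system with feasible set $X$ satisfies $\operatorname{gap}(f)\le\gamma(c)$.*

*Proof.* The first assertion is Fenchel duality [13, Theorem 31.1]. If $h=\sum_i\lambda_ig_i(\cdot,v_i)$, then $h(x)\ge c^Tx-h^*(c)$. Therefore $f+h\ge\mu+\sigma_X(c)-h^*(c)$. Optimizing over $\lambda$ and $v$ gives the second assertion. □

A map $S$ on a convex set is *$\Lambda$-concave* if $S(\theta x+(1-\theta)y)-\theta S(x)-(1-\theta)S(y)\in\Lambda$ for all $x,y$ and $\theta\in[0,1]$.

**Lemma 2.2.** (cf. [9, §8.3]) *Let $\Lambda$ be a closed convex cone in a Euclidean space $Z$, and let $S:X\to Z$ be $\Lambda$-concave, with $S(x_0)\in\operatorname{int}\Lambda$ for some $x_0\in X$. If an objective $f$ satisfies $f\ge\mu$ on $S^{-1}(\Lambda)$, where $\mu\in\mathbb R$, then $f-\langle w,S\rangle\ge\mu$ on $X$ for some $w\in\Lambda^*$.*

A closed convex cone $K$ is *nice* if $\Phi^*=K^*+\Phi^\perp$ for every nonempty face $\Phi$ of $K$. Polyhedral, second-order and semidefinite cones are nice, and so are products and linear preimages of nice cones. Every nonempty face of a nice cone is exposed. For these facts see [10], in particular Theorem 3 and the proof of Proposition 5.

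For a compact convex set $\mathcal V\subseteq\mathbb R^q$, put

$$C(\mathcal V):=\{\lambda(1,v):\lambda\ge0,\ v\in\mathcal V\},\qquad K(\mathcal V):=C(\mathcal V)^*,$$

with $C(\emptyset):=\{0\}$.

**Definition 2.1.** *A compact convex set $\mathcal V$ is* nice *if $K(\mathcal V)$ is nice. It is* hereditarily nice *if all its faces, including $\mathcal V$, are nice.*

Both properties pass to affine images. Polytopes and ellipsoids are hereditarily nice.

So is the spectral norm ball $\{\Delta:-I\preceq\Delta\preceq I\}$ of symmetric $p\times p$ matrices. Its cone $K(\mathcal V)$ is the epigraph of the nuclear norm. This epigraph is given by the linear matrix inequalities $tI\succeq2A^{[r]}-(\operatorname{tr}A)I$, $r=0,\dots,p$, where the additive compound $A^{[r]}$ has as eigenvalues the sums of $r$ eigenvalues of $A$. The nonempty faces of the ball arise by fixing $\Delta=I$ on one subspace and $\Delta=-I$ on an orthogonal one, so they are affine copies of smaller balls.

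# 3 Characterizing Test Families

Fix a nonempty closed convex set $F\subseteq\mathbb R^n$.

**Definition 3.1.** *A family of objectives is a* test family *for $F$ if the following holds: every system with feasible set $F$ and convex characteristic cone that has zero gap for each member of the family is gap-free. The least cardinality of a test family is denoted by $\tau(F)$.*

By Lemma 2.1, each test family can be replaced by one of no larger cardinality of the form $\{-c^Tx:c\in T\}$ with $T\subseteq B$. We identify such a family with $T$, and put

$$p_T(c):=\inf\Big\{\sum_jt_j\sigma_F(c_j):\ c=\sum_jt_jc_j,\ t_j\ge0,\ c_j\in T\Big\}.$$

The sums are finite and may be empty, and $\inf\emptyset=+\infty$. Clearly $p_T\ge\sigma_F$.

**Theorem 3.1. (Test Families)** *For $T\subseteq B$, the following are equivalent.*

(i) *$T$ is a test family for $F$.*

(ii) *Whenever $F$ is the feasible set of a single constraint $a^Tx-\beta\le0$, with $(a,\beta)$ in a compact convex uncertainty set, and $\gamma=0$ on $T$, this constraint is gap-free.*

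(iii) *$p_T=\sigma_F$ on $B\setminus\operatorname{ri}B$.*

*Proof.* [(iii) ⇒ (i)] Consider a system with feasible set $F$, convex characteristic cone and $\gamma=0$ on $T$. Then $g^\diamond$ is proper and sublinear, and its closure is $\sigma_F$. So $g^\diamond=\sigma_F$ on $\operatorname{ri}B$ [13, Theorem 7.4 and Corollary 7.4.1]. Sublinearity gives $g^\diamond\le p_T$, so equality holds on the rest of $B$ as well. By Lemma 2.1, the system is gap-free.

[(i) ⇒ (ii)] The systems in (ii) are convex–concave.

[(ii) ⇒ (iii)] Suppose that $\sigma_F(c_0)<\alpha<p_T(c_0)$ for some $c_0\in B\setminus\operatorname{ri}B$. Let $Q_0$ be the convex cone generated by $(0,1)$ and the points $(c,\sigma_F(c))$ with $c\in T\cup\operatorname{ri}B$. Then $z:=(c_0,\alpha)\notin Q_0$. Indeed, a representation with positive weight on some $c\in\operatorname{ri}B$ would put $c_0$ in $\operatorname{ri}B$, and any other representation would give $\alpha\ge p_T(c_0)$.

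We claim that a convex cone $Q_0$ omitting a point $z$ lies in a $\sigma$-compact convex cone $H$ omitting $z$. This is the semispace construction [5], and we use induction on the dimension. Choose a nonzero linear functional $\ell$ with $\ell\ge0$ on $Q_0$ and $\ell(z)\le0$. If $\ell(z)<0$, take $H=\{\ell\ge0\}$. Otherwise take $H=\{\ell>0\}\cup H'$, where $H'$ is obtained in $\ker\ell$ from $Q_0\cap\ker\ell$ and $z$.

Put $Q:=H\cap\operatorname{epi}\sigma_F$, and write $Q=\bigcup_{j\ge1}Q_j$ with each $Q_j$ compact. Choose $s_j>0$ such that $s_jQ_j$ lies in the ball of radius $1/j$ about $0$. The set $\{0\}\cup\bigcup_js_jQ_j$ is compact. So its convex hull $\mathcal V$ is compact, and $\mathbb R_+\mathcal V=Q$.

Since $Q$ contains $\operatorname{ri}(\operatorname{epi}\sigma_F)$, the constraint $a^Tx-\beta\le0$, $(a,\beta)\in\mathcal V$, has feasible set $F$. For this constraint,

$$g^\diamond(c)=\inf\{\beta:(c,\beta)\in Q\}.$$

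Thus $\gamma=0$ on $T$. On the other hand, $(0,1)\in Q$ and $z\notin Q$ give $g^\diamond(c_0)\ge\alpha>\sigma_F(c_0)$. So (ii) fails. □

**Corollary 3.1.**

(a) *For an integer $r\ge0$, $\tau(F)\le r$ if and only if there is a polyhedron $P\supseteq F$, defined by at most $r$ inequalities, such that $P+\mathbb Rd=\operatorname{cl}(F+\mathbb Rd)$ whenever $d\in\operatorname{rec}F$ and $-d\notin\operatorname{rec}F$.*

(b) *$\tau(F)$ is at most countable if and only if $B$ has at most countably many faces.*

(c) *Let $F$ be an unbounded polyhedron without lines, of codimension $k$, with $u$ unbounded facets. Then $\tau(F)=u$ if $k=0$, and $\tau(F)=u+k+1$ if $k\ge1$.*

*Proof.* (a) For finite $T$, linear programming duality shows that $p_T$ is the support function of $P_T=\{x:c^Tx\le\sigma_F(c)\ \forall c\in T\}$. This is the smallest polyhedron containing $F$ that is defined by inequalities with normals in $T$. By (2.1), condition (iii) says that $\sigma_{P_T}=\sigma_F$ on $d^\perp$ for each $d$ in the statement. This means that $P_T+\mathbb Rd=\operatorname{cl}(F+\mathbb Rd)$.

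(b) Let $T$ be a countable test family, and let $D$ be a nonempty proper face of $B$. By (iii), a point of $\operatorname{ri}D$ is a positive combination of a finite subset of $T$. Then $D$ is the smallest nonempty face containing that subset. So there are only countably many faces.

Conversely, let $T$ be the union of countable dense subsets of $\operatorname{ri}D$, over all nonempty proper faces $D$. Each $c\in B\setminus\operatorname{ri}B$ lies in some $\operatorname{ri}D$, and is a convex combination of points of $T\cap\operatorname{ri}D$ arbitrarily close to $c$. Since $\sigma_F$ is continuous relative to $\operatorname{ri}D$, (iii) holds.

(c) Let $L$ be the subspace parallel to $\operatorname{aff}F$. By (2.1), $B\setminus\operatorname{ri}B$ consists of the vectors maximized on an unbounded face of $F$. Complementary slackness then shows that (iii) holds if $T$ consists of one normal for each unbounded facet and a positive spanning set of $L^\perp$. For $k\ge1$, the least size of such a spanning set is $k+1$.

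Conversely, let $T$ be a finite test family and $c\in B\setminus\operatorname{ri}B$. The infimum defining $p_T(c)=\sigma_F(c)$ is attained, and each $c_j$ with $t_j>0$ is maximized wherever $c$ is. Taking $c\in L^\perp$ shows that $T\cap L^\perp$ positively spans $L^\perp$. Taking $c$ normal to an unbounded facet shows that some element of $T$ exposes exactly that facet. □

In particular, $\tau(F)=0$ exactly when $B\setminus\operatorname{ri}B\subseteq\{0\}$; compare [4]. At the other extreme, the second-order cone in $\mathbb R^3$ needs uncountably many tests.

**Remark 3.1.** Convexity of the characteristic cone is essential. Suppose $\dim B\ge2$ and $0\ne c_0\in B$. Remove from $\operatorname{epi}\sigma_F$ all $(a,\beta)$ with $a$ a positive multiple of $c_0$. The remainder $\mathcal V$ is dense in $\operatorname{epi}\sigma_F$, so the constraint $a^Tx-\beta\le0$, $(a,\beta)\in\mathcal V$, has feasible set $F$. Here $\gamma(c)>0$ exactly for the positive multiples of $c_0$. Thus, without convexity, no direction in $B$ can be omitted from the affine test of [7].

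# 4 Robust Convex Problems with Nice Uncertainty Sets

For structured constraints, far fewer than $\tau(F)$ tests may suffice. Throughout this section, as in the three classes of [7], the sets $\mathcal V_i$ are compact and convex and

$$g_i(x,v)=g_i^0(x)+\sum_{s=1}^qv^sg_i^s(x).\tag{4.1}$$

Put

$$C:=\prod_iC(\mathcal V_i),\qquad K:=C^*,\qquad S(x):=-(g_i^s(x))_{i,s},\qquad\varphi_w:=-\langle w,S\rangle.$$

If $w=(\lambda_i(1,v_i))_i\in C$, then $\varphi_w=\sum_i\lambda_ig_i(\cdot,v_i)$. Hence $S$ is $K$-concave, $F=S^{-1}(K)$, and $g^\diamond=\inf_{w\in C}\varphi_w^*$ is sublinear.

Fix $x_0\in\operatorname{ri}F$. Write $M:=\operatorname{aff}F=x_0+L$ and $k:=\dim L^\perp$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Let $N$ consist of a basis of $L^\perp$ and the negative of its sum, with $N=\emptyset$ if $k=0$. Thus $N$ positively spans $L^\perp$.

A scenario $v\in\mathcal V_i$ is *active* if $g_i(x_0,v)=0$. By convexity, $g_i(\cdot,v)$ then vanishes on $F$ and is nonnegative on $M$.

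## 4.1 A test with $k+1$ objectives

We assume that each active scenario, viewed as a single constraint without uncertainty, is gap-free on $M$:

**(H)** For every $i$, every active $v\in\mathcal V_i$ and every $c\in\mathbb R^n$,

$$\sup\{c^Tx:x\in M,\ g_i(x,v)\le0\}=\inf_{t\ge0}\ \sup_{x\in M}\{c^Tx-tg_i(x,v)\}.$$

A convex function is *weakly analytic* if, whenever it is constant on a nondegenerate segment, it is constant on the line through that segment [8]. Analytic and faithfully convex functions have this property. Condition (H) follows from:

**(S)** For every $i$ and every $v\in\mathcal V_i$, the function $g_i(\cdot,v)$ is weakly analytic or separable.

Indeed, a weakly analytic active function vanishes on all of $M$. For a separable one, use Tseng's theorem [15]: a feasible program whose objective and constraints are real-valued separable convex functions has no duality gap. The equations of $M$ are separable, and leaving them undualized can only improve the dual bound.

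**Lemma 4.1.** *Let the sets $\mathcal V_i$ be nice and let (H) hold. If $f$ is an objective with $\mu=\inf_Ff$ finite and $\varepsilon>0$, then $f+\varphi_w\ge\mu-\varepsilon$ on $M$ for some $w\in C$.*

*Proof.* Let $\Phi$ be the face of $K$ with $S(x_0)\in\operatorname{ri}\Phi$. Since $K$ is nice, $\Phi=K\cap w_1^\perp$ for some $w_1=(\lambda_i(1,v_i))_i\in C$. Let $I=\{i:\lambda_i>0\}$. The scenarios $v_i$, $i\in I$, are active, so $S(F)\subseteq\Phi$. Put

$$P_i:=\{x\in M:g_i(x,v_i)\le0\},\qquad P:=M\cap\bigcap_{i\in I}P_i.$$

We first show that $S(P)\subseteq\operatorname{span}\Phi$. Let $x\in P$. For small $\theta>0$, the point $z=\theta x+(1-\theta)x_0$ lies in $F$. The vector

$$b:=S(z)-\theta S(x)-(1-\theta)S(x_0)$$

belongs to $K$, and $\langle w_1,b\rangle=\theta\varphi_{w_1}(x)\le0$. Hence $b\in\Phi$, and so $S(x)\in\operatorname{span}\Phi$.

As $K\cap\operatorname{span}\Phi=\Phi$, the map $S$ is $\Phi$-concave on $P$. Lemma 2.2, with $Z=\operatorname{span}\Phi$, gives a multiplier in $\Phi^*=C+\Phi^\perp$. Dropping its summand in $\Phi^\perp$, we obtain $\bar w\in C$ with $f+\varphi_{\bar w}\ge\mu$ on $P$.

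The point $x_0$ lies in the relative interior of $M$ and of each $P_i$. By [13, Theorem 16.4], there are $c_i\in\operatorname{dom}\sigma_{P_i}$ with

$$f(x)+\varphi_{\bar w}(x)+\sum_{i\in I}\big(c_i^Tx-\sigma_{P_i}(c_i)\big)\ge\mu\qquad\text{for all }x\in M.$$

By (H), there are $t_i\ge0$ with $t_ig_i(x,v_i)\ge c_i^Tx-\sigma_{P_i}(c_i)-\varepsilon/m$ on $M$. Since $C$ is a convex cone, $\varphi_{\bar w}+\sum_{i\in I}t_ig_i(\cdot,v_i)=\varphi_w$ for some $w\in C$. This $w$ has the required property. □

**Theorem 4.1. (Finite Test)** *Let the constraints have the form (4.1), let the sets $\mathcal V_i$ be nice, and let (H) hold. Put $G(x):=\max_i\max_{v\in\mathcal V_i}g_i(x,v)$. The following are equivalent.*

(i) *$\operatorname{epi}g^\diamond$ is closed.*

(ii) *The system is gap-free.*

(iii) *$\gamma(c)=0$ for each of the at most $k+1$ vectors $c\in N$.*

(iv) *$\inf_{M'}G>0$ for every translate $M'\ne M$ of $M$.*

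*Moreover, if $\gamma$ is finite on $N$, then every objective has a finite gap.*

*Proof.* The equivalence of (i) and (ii) is [7, Corollary 3.1], and (ii) clearly implies (iii).

[(iii) ⇒ (ii)] Let $\mu=\inf_Ff$ be finite, let $\varepsilon>0$, and take $w$ from Lemma 4.1. Lemma 2.1, applied to $f+\varphi_w$ on $M$, gives $y\in L^\perp$ with

$$f(x)+\varphi_w(x)+y^T(x-x_0)\ge\mu-\varepsilon\qquad\text{for all }x\in\mathbb R^n.$$

For every $w'\in C$, it follows that $f+\varphi_{w+w'}\ge\mu-\varepsilon+y^Tx_0-\varphi_{w'}^*(y)$. Therefore

$$\operatorname{gap}(f)\le\varepsilon+\gamma(y).$$

On $L^\perp$, the function $\gamma(y)=g^\diamond(y)-y^Tx_0$ is nonnegative and sublinear. So it is zero, or finite, on $L^\perp$ as soon as it is so on $N$. This proves (ii) and the final assertion.

[(iii) ⇒ (iv)] Some $c\in N$ makes $c^T(x-x_0)$ equal to a constant $a>0$ on $M'$. Since $\gamma(c)=0$, there is $w=(\lambda_i(1,v_i))_i\in C$ with $\varphi_w\ge a/2$ on $M'$. Now use $\varphi_w\le(\sum_i\lambda_i)G$.

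[(iv) ⇒ (iii)] Let $c\in N$ and $\varepsilon>0$. The function $h(y):=\inf_{x_0+y+L}\max\{G,0\}$ is finite and convex on $L^\perp$, and it vanishes only at $0$. Let $a>0$ be its minimum on the sphere $\|y\|=\varepsilon/\|c\|$, and put $t=\varepsilon/a$. Outside this sphere, convexity gives $th(y)\ge\|c\|\|y\|$. Hence $th(y)\ge c^Ty-\varepsilon$ for all $y\in L^\perp$, and so

$$t\max\{G(x),0\}\ge c^T(x-x_0)-\varepsilon\qquad\text{for all }x\in\mathbb R^n.$$

The left side is the maximum of $\varphi_w(x)$ over the compact convex set of $w\in C$ with $\sum_i\lambda_i\le t$. The minimax theorem [13, Corollary 37.3.2] gives $\gamma(c)\le\varepsilon$. □

The next result shows that niceness and the number of tests are both sharp. The constraints in it are linear, so (H) holds.

**Proposition 4.1.**

(a) *If a compact convex set $\mathcal V$ is not nice, there is a single linear constraint of the form (4.1), with uncertainty set $\mathcal V$, for which $k=0$ and some linear objective has an infinite gap.*

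(b) *Let $1\le k<n$ and $F=\mathbb R_+\times\mathbb R^{n-k-1}\times\{0\}^k$. For any $k$ objectives, there is a linear system of the form (4.1), with nice uncertainty sets and feasible set $F$, for which these objectives have no gap and another has an infinite gap.*

*Proof.* (a) Choose a face $\Phi$ of $K(\mathcal V)$ and $c\in\Phi^*\setminus(C(\mathcal V)+\Phi^\perp)$. On the decision space $\operatorname{span}\Phi$, let $g(x,v)=-\langle(1,v),x\rangle$. Then $F=\Phi$, $k=0$ and $\inf_F\langle c,\cdot\rangle=0$. For each $w\in C(\mathcal V)$, the function $\langle c-w,\cdot\rangle$ is nonzero on $\operatorname{span}\Phi$. So the dual value is $-\infty$.

(b) Write $x=(t,z,y)$ with $y\in\mathbb R^k$. By Lemma 2.1, it suffices to consider objectives $-c_j^Tx$ with $c_j=(-t_j,0,y_j)$ and $t_j\ge0$, $j=1,\dots,k$. Since $k$ vectors cannot positively span $\mathbb R^k$, some unit vector $u$ has $u^Ty_j\le0$ for all $j$. Impose $\pm b^Ty\le0$ for $b$ in a basis of $u^\perp$, together with

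$$-u^Ty\le0,\qquad(v^1-1)t+v^2u^Ty\le0\quad(\|v\|\le1).$$

The feasible set is $F$. Each $c_j^Tx$ is a nonnegative combination of the constraint functions with $v=0$, so $\gamma(c_j)=0$. In any nonnegative combination in which the coefficient of $t$ vanishes, the last constraint contributes nothing. Hence $u^Ty$ is not such a combination, and $\gamma(0,0,u)=+\infty$. □

## 4.2 Separable or weakly analytic constraints: a dimension test

Let $\mathcal V_i'$ be the smallest face of $\mathcal V_i$ containing every scenario $v_i$ that occurs with $\lambda_i>0$ in some function $\sum_j\lambda_jg_j(\cdot,v_j)$ bounded below on $M$. This face may be empty. Define

$$F':=\{x:g_i(x,v)\le0\ \ \forall v\in\mathcal V_i',\ i=1,\dots,m\}\supseteq F,\qquad\delta:=\sup_{x\in F'}\operatorname{dist}(x,M).$$

**Theorem 4.2. (Dimension Test)** *Let the constraints have the form (4.1), let the sets $\mathcal V_i$ be hereditarily nice, and let (S) hold.*

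(i) *The system is gap-free if and only if $\dim F'=\dim F$.*

(ii) *If $\delta<\infty$, every objective has a finite gap, and $\gamma(c)=\sigma_{F'}(c)-c^Tx_0$ for all $c\in L^\perp$. In particular, $\delta=\max\{\gamma(c):c\in L^\perp,\ \|c\|\le1\}$.*

(iii) *If $\delta=\infty$, then $\gamma(c)=+\infty$ for some $c\in N$.*

*Proof.* Let $W$ be the convex cone of all $w\in C$ for which $\varphi_w$ is bounded below on $M$. Then $\Psi:=\prod_iC(\mathcal V_i')$ is the smallest face of $C$ containing $W$.

*Step 1: $g^\diamond\ge\sigma_{F'}$ on $L^\perp$.* Let $c\in L^\perp$ and $w\in C$ with $\varphi_w^*(c)<\infty$. Since $c^Tx$ is constant on $M$, we have $w\in W$. So $\varphi_w\le0$ on $F'$, and $\sigma_{F'}(c)\le\varphi_w^*(c)$.

If $\delta=\infty$, then $\pi(F')$ is unbounded, so $\sigma_{F'}(c)=+\infty$ for some $c\in N$. This proves (iii). From now on, let $\delta<\infty$.

*Step 2: limits of almost feasible points.* Let $Z=\operatorname{span}\Psi$, and replace $S$ by its orthogonal projection onto $Z$. This leaves $\varphi_w$ unchanged for $w\in\Psi$. The dual of $\Psi$ in $Z$ is

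$$\Lambda:=Z\cap\prod_iK(\mathcal V_i').$$

This cone is nice and pointed, and it has interior in $Z$. The map $S$ is $\Lambda$-concave, and $F'=S^{-1}(\Lambda)$. We claim that

$$\operatorname{dist}(S(x_j),\Lambda)\to0,\quad\pi(x_j)\to y\quad\Longrightarrow\quad y\in\operatorname{cl}\pi(F').\tag{4.2}$$

Take $w_0\in\operatorname{ri}W\subseteq\operatorname{ri}\Psi$. The function $\varphi_{w_0}$ is bounded below on every translate of $L$, because

$$\varphi_{w_0}(x+l)\ge2\varphi_{w_0}(x_0+l/2)-\varphi_{w_0}(2x_0-x)\qquad(l\in L).$$

Take $w_1\in\Psi$ exposing the face $\Phi$ of $\Lambda$ that has $S(x_0)$ in its relative interior. Then $\varphi_{w_1}$ is a nonnegative combination of active functions, so $x_0$ minimizes it over $M$. Its weakly analytic terms vanish on $M$, and hence are constant along $L$ [13, Theorem 8.6]. Its other terms are separable. Thus Lemma A.1 applies.

Fix $\theta\in(0,1)$. The lemma gives $x$ with $\pi(x)=y$ and $p\in\Phi$ with $S(x)+p\in\Lambda$, where $p$ is so small that $\theta S(x_0)-(1-\theta)p\in\Phi$. Consequently $(1-\theta)S(x)+\theta S(x_0)\in\Lambda$. By concavity, $(1-\theta)x+\theta x_0\in F'$. Projecting by $\pi$ and letting $\theta\to0$ proves (4.2).

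*Step 3: $g^\diamond\le\sigma_{F'}$ on $L^\perp$.* Suppose that $\sigma_{F'}(c)<r<g^\diamond(c)$ with $c\in L^\perp$, and fix $e\in\operatorname{int}\Lambda$. For each $j\ge1$ there is $x_j$ with

$$S(x_j)+e/j\in\Lambda,\qquad c^Tx_j>r.$$

Otherwise Lemma 2.2, applied to $S+e/j$, would give $w\in\Psi$ with $\varphi_w^*(c)\le r$.

The set $D=\{y\in L^\perp:c^Ty<r,\ \|y-\pi(x_0)\|<\delta+1\}$ is bounded and open in $L^\perp$. It contains $\operatorname{cl}\pi(F')$ but no $\pi(x_j)$. Move $x_j$ along the segment towards $x_0$ until $\pi(x_j)$ lies on the boundary of $D$. Concavity preserves the relation $S(x_j)+e/j\in\Lambda$. A subsequence of $\pi(x_j)$ now converges to a point outside $D$, contrary to (4.2).

Steps 1 and 3 give the formula in (ii). The rest of (ii), and (i), follow from Theorem 4.1, since $\delta=0$ exactly when $\dim F'=\dim F$. □

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, the system is gap-free if each index $i$ satisfies at least one of the following:*

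(a) *$\mathcal V_i$ is a polytope;*

(b) *$g_i(\cdot,\bar v)$ is bounded below on $M$ for some $\bar v\in\operatorname{ri}\mathcal V_i$;*

(c) *$\max_{v\in\mathcal V_i}g_i(x,v)<0$ for some $x\in F$.*

*Proof.* In case (a), the active vertices belong to $\mathcal V_i'$, and the other vertices give strict inequalities at $x_0$. In case (b), $\mathcal V_i'=\mathcal V_i$. In case (c), no scenario is active, so by compactness the $i$th constraint holds near $x_0$. Hence the convex sets $F$ and $F'$ coincide near $x_0$, and have the same dimension. □

Case (a) contains [7, Theorem 4.1]. It also contains [7, Theorem 4.2] when the scenario functions are themselves faithfully convex. Cases (a) and (b) contain [7, Theorem 4.3], because convexity throughout a spectral norm ball of positive radius makes the nominal Hessian positive definite.

The corollary allows these classes to be mixed in one system. It also admits constraints $\sum_sv^se^{a_s^Tx}\le1$ with $v$ in an ellipsoid contained in $\mathbb R_+^q$. Likewise, it admits convex quadratic constraints whose coefficients vary jointly in an ellipsoid, provided that the nominal quadratic is bounded below.

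**Example 4.1.** For $\rho>0$, consider in $\mathbb R^2$ the constraints

$$(v^1-1)x_1+v^2x_2\le0\quad(\|v\|\le1),\qquad e^{-x_1}+x_2^2-\rho^2\le0.$$

The set $F$ is a half-line in the $x_1$-axis $M$. A combination of the constraints is bounded below on $M$ exactly when $\lambda_1(v^1-1)=0$. So $\mathcal V_1'=\{(1,0)\}$,

$$F'=\{x:e^{-x_1}+x_2^2\le\rho^2\},$$

and $\delta=\rho$. By Theorem 4.2, every convex objective has a finite gap, and the objectives $\pm x_2$ have gap exactly $\rho$. If the second constraint is removed, then $F'=\mathbb R^2$ and $\delta=\infty$, as in the example of Section 1.

# Appendix: A Recession Lemma

We keep the notation $M$, $L$ and $\pi$. Call a convex function $h:\mathbb R^n\to\mathbb R$ *admissible* if it attains its infimum over $M$ and is the sum of a function constant along $L$ and a separable convex function. The proof below removes recession directions one at a time, a familiar device in work on duality gaps (cf. [15]).

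**Lemma A.1.** *Let $\Lambda$ be a pointed closed convex cone in a Euclidean space $Z$, and let $S:\mathbb R^n\to Z$ be $\Lambda$-concave. Let $w_0\in\operatorname{int}\Lambda^*$ and $w_1\in\Lambda^*$. Suppose that $\langle w_0,S\rangle$ is bounded above on every translate of $L$, and that $-\langle w_1,S\rangle$ is admissible. If $\operatorname{dist}(S(x_j),\Lambda)\to0$ and $\pi(x_j)\to y$, then for every $\eta>0$ there are $x\in\mathbb R^n$ and $p\in\Lambda\cap w_1^\perp$ with*

$$\pi(x)=y,\qquad\|p\|<\eta,\qquad S(x)+p\in\Lambda.$$

*Proof.* The map $S$ is continuous, because $\Lambda^*$ spans $Z$ and $\langle w,S\rangle$ is concave for $w\in\Lambda^*$. Let $L_S$ be the subspace of directions in $L$ along which $S$ is constant. We use induction on $\dim L-\dim L_S$.

We may assume $x_j\in L_S^\perp$. If $(x_j)$ has a bounded subsequence, as it does when $L_S=L$, take a cluster point as $x$ and put $p=0$. Otherwise we may assume that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d\in L\cap L_S^\perp$.

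For $x\in\mathbb R^n$ and $t>0$, put $\theta_j=t/\|x_j\|$. For large $j$,

$$S((1-\theta_j)x+\theta_jx_j)-(1-\theta_j)S(x)\in\theta_jS(x_j)+\Lambda.$$

Passing to the limit gives $S(x+td)-S(x)\in\Lambda$. Thus $\langle w_0,S(x+td)\rangle$ is nondecreasing in $t$, and it is bounded above. On $\Lambda$, the norm is bounded by a multiple of $\langle w_0,\cdot\rangle$. Therefore

$$S_1(x):=\lim_{t\to\infty}S(x+td)$$

exists. The map $S_1$ is $\Lambda$-concave and constant along $L_S+\mathbb Rd$, and $\langle w_0,S_1\rangle$ is bounded above on every translate of $L$. Also $S_1(x)-S(x+td)\in\Lambda$ for $t\ge0$. In particular, $\operatorname{dist}(S_1(x_j),\Lambda)\to0$.

Write $h(x):=-\langle w_1,S(x)\rangle=h_0(x)+\sum_l\psi_l(x^l)$, where $x^l$ denotes the $l$th coordinate, $h_0$ is constant along $L$, and the $\psi_l$ are convex. Let $\bar x$ minimize $h$ over $M$. Since $h$ is nonincreasing along $d$, it is constant on $\bar x+\mathbb R_+d$. So each function $t\mapsto\psi_l(\bar x^l+td^l)$ is affine on $\mathbb R_+$, and their slopes sum to zero.

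For each $l$ with $d^l\ne0$, replace $\psi_l$ by the affine function that agrees with it on $\bar x^l+\mathbb R_+d^l$. The resulting function $\tilde h$ is constant along $d$, and for every $x$,

$$h(x+td)=\tilde h(x)\qquad\text{for all large }t.\tag{A.1}$$

Hence $\tilde h=-\langle w_1,S_1\rangle$, and $\bar x$ minimizes $\tilde h$ over $M$. So $\tilde h$ is admissible.

The induction hypothesis now gives $x$ and $p$ for $S_1$. By (A.1), the vector $S_1(x)-S(x+td)$ lies in $\Lambda\cap w_1^\perp$ for large $t$, and it tends to zero. For large $t$, the point $x+td$ and the vector $p+S_1(x)-S(x+td)$ therefore have the required properties for $S$. □
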